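# The numerical rank of analytic semilinear parabolic trajectories with finitely many controls, with application to adaptive randomized sketching

Claude

*Autonomous unpublished manuscript*

**MSC:** 35K58, 41A46, 49M15, 65F55, 68W20, 93C20

**Keywords:** Randomized sketching, Singular value decay, Kolmogorov width, Semismooth Newton, Rough controls, Semilinear parabolic equations

**Abstract.** Sketching reduces the storage in dynamic optimization only if the state trajectory has low numerical rank. This property is established for semilinear parabolic systems with self-adjoint principal part, analytic nonlinearity, and finitely many bounded measurable controls. On a fixed time interval, every bounded trajectory with a slightly regular initial value lies within $\varepsilon$ of a subspace of dimension $\exp\big(C\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\big)$. The bound holds uniformly for implicit Euler discretizations and limits the rank used by an adaptively sketched semismooth Newton method. For scalar Neumann problems with measurable coefficients, a single subspace of this size serves all controls and all times after an initial layer, for solutions obeying a fixed bound. A cubic heat equation with one control shows that both rank bounds are optimal up to the constant $C$.

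## 1. Introduction

We study the storage needed to solve dynamic optimization problems of the form

$$\min_{u,z}\int_0^T \ell(u(t),z(t))\,dt\quad\text{subject to}\quad \partial_tu+Au=f(u,z),\quad z(t)\in Z\subset\mathbb R^m, \tag{1.1}$$

where $A$ is elliptic and $f$ is analytic and of lower order. Reaction–diffusion and flow control problems with finitely many actuators have this form. After discretization, the state is an $n_s\times n_t$ matrix, which the adjoint equation reads backward in time.

Checkpointing [4] avoids storing this matrix at the price of recomputation. Muthukumar, Kouri and Udell [2] store a randomized low-rank sketch instead. Alshehri, Antil, Herberg and Kouri [1] extend this approach to control constraints, using a semismooth Newton method that raises the rank until an accuracy test is met. Their convergence theory assumes that the compression error can be driven to zero [1, Assumption 4.11], but does not bound the rank required. Whether memory is saved is therefore left open. The same question underlies proper orthogonal decomposition [5] and other low-rank optimization methods [6,7].

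For linear parabolic systems with finitely many inputs, fast singular value decay is well understood [8–10], with rates of the form $e^{-c\sqrt k}$. Gramians of bilinear systems are studied in [11]. For nonlinear systems, the general tools are regularity in time or space [12] and the preservation of algebraic approximation rates under holomorphic maps [13]. Constrained controls have kinks or jumps, and actuators and material coefficients are often discontinuous, so these tools give only algebraic rates. Slow decay does occur for transport [15] and for distributed controls [14].

For $0<\varepsilon\le1/16$, set

$$\mathsf L(\varepsilon):=\exp\sqrt{\log(1/\varepsilon)\,\log\log(1/\varepsilon)} .$$

This function grows more slowly than every positive power of $1/\varepsilon$ and faster than every power of $\log(1/\varepsilon)$. We show that it governs the nonlinear case.

1. Under Assumption 2.1 (analytic nonlinearity, bounded trajectory, slightly regular initial value), every trajectory has $\varepsilon$-rank at most $(1+T)\mathsf L(\varepsilon)^C$ (Theorem 3.1). Controls need only be measurable. The constant does not depend on the dimension of the state space or on the time steps. This yields an a priori rank bound for the method of [1] (Theorem 4.2).
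2. For scalar Neumann problems on Lipschitz domains, one subspace of dimension $\mathsf L(\varepsilon)^C$ approximates all solutions with $|u|\le M$, for all controls and all times $t\ge t_0>0$ (Theorem 4.3). The data need only be bounded and measurable in space.
3. Dimension $\mathsf L(\varepsilon)^c$ is necessary in the worst case, already for $\partial_tu-\partial_x^2u+u^3=z(t)b(x)$ with one fixed actuator $b$ (Theorem 5.1).

The worst-case singular values in this class are thus

$$\sigma_k=\exp\Big(-\Theta\Big(\frac{(\log k)^2}{\log\log k}\Big)\Big).$$

To our knowledge, neither the upper nor the lower bound was known. The results are asymptotic, and we do not identify the constant in the exponent.

Several ingredients come from elsewhere. Expansions indexed by trees go back to Butcher [16] and have been developed for rough and stochastic inputs [17,18]. Separating variables in an analytic semigroup is the mechanism of the linear theory. The localization in Theorem 4.3 is inspired by local approximation spaces for linear equations with rough coefficients [19–21]. Isolating one Picard term by a choice of frequencies is familiar from ill-posedness proofs [22].

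Section 2 fixes the setting. Section 3 proves the abstract rank bound, and Section 4 treats sketching and control-independent subspaces. Section 5 contains the lower bound, with two technical proofs deferred to Appendices A and B.

## 2. Problem formulation and low-rank compression

Let $V=V^+\oplus V^-$ be a real separable Hilbert space, possibly finite dimensional. Let $A\ge I$ be self-adjoint on $V$ and commute with the orthogonal projections $P^\pm$ onto $V^\pm$. For $\beta\in(0,1]$, we consider continuous mild solutions $u=u^++u^-$ of

$$\pm\partial_tu^\pm+Au^\pm=A^{1-\beta}P^\pm G(u,z)\quad\text{on }(0,T), \tag{2.1}$$

with $u^+(0)$ and $u^-(T)$ prescribed. A state equation corresponds to $V^-=\{0\}$. The backward component accommodates adjoints.

We also consider the implicit Euler scheme

$$\frac{u_i^\pm-u^\pm_{i\mp1}}{h_i}+Au_i^\pm=A^{1-\beta}P^\pm G(u_i,z_i),\qquad i=1,\dots,n_t, \tag{2.2}$$

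with $u_0^+$ and $u^-_{n_t+1}$ prescribed. The steps $h_i>0$ are arbitrary and sum to $T$. We identify a discrete trajectory with a piecewise constant function.

**Assumption 2.1.** There are $M,M_G\ge1$ and $\rho\in(0,1]$ such that the following hold.

(a) The set $Z\subset[-M,M]^m$ is compact. The map $G$ extends holomorphically, with $\|G\|\le M_G$, to the complex $\rho$-neighborhood of $\{u\in V:\|u\|\le M\}\times Z$. Products carry the maximum norm.

(b) The control is measurable with values in $Z$, and the trajectory satisfies $\|u\|\le M$ at all times. Each prescribed initial or terminal value $w$ satisfies $\|A^\beta w\|\le M$.

The exponent $\beta$ can be lowered to any $\beta'>0$ by replacing $G$ with $A^{\beta'-\beta}G$. The condition on the prescribed values is therefore mild. Time itself, and finitely many measured signals, can be appended to $z$.

**Remark 2.2.**

(a) Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain. Consider
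$$\partial_tu-\operatorname{div}(\mathbf a\nabla u)+u^3=\sum_jz_jb_j,\qquad u(0)=0,$$
with Neumann conditions and $b_j\in L^2(\Omega)$. Here $\mathbf a$ is symmetric, bounded, measurable and uniformly elliptic. Take $A=I-\operatorname{div}(\mathbf a\nabla)$, $V=H^1(\Omega)$ with the energy norm, $\beta=1/2$, and $G=A^{-1/2}(u-u^3+\sum_jz_jb_j)$. Assumption 2.1 follows from $H^1\subset L^6$ and the energy estimate. The same constants work for all conforming finite element spaces and all time steps.

(b) The Navier–Stokes equations with finitely many $L^2$ body forces and $d\le3$ fit with $\beta=1/4$, for solutions bounded in $H^1$. This follows from the $L^6$–$L^2$–$L^3$ bound for the convection term.

(c) If $\ell$ is holomorphic and bounded on the same neighborhood, the adjoint of (1.1), multiplied by $A^{1-\beta}$, solves a backward equation with right-hand side $A^{1-\beta}(G_u^\top p+\nabla_u\ell)$. The state and adjoint together thus have the form (2.1) or (2.2). The same is true after adding the two sensitivities used in a Hessian application, with the direction appended to $z$. Our rank bound applies to these variables whenever they are bounded.

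### 2.1. Singular values and sketches

Let $\sigma_k(u)$ denote the singular values of the map $\varphi\mapsto\int_0^Tu\varphi\,dt$ from $L^2(0,T)$ to $V$. If $u$ stays within $\varepsilon$ of a subspace of dimension $r$, then

$$\sum_{k>r}\sigma_k(u)^2\le T\varepsilon^2. \tag{2.3}$$

For a matrix $\mathbf U\in\mathbb R^{n_s\times n_t}$, the Gaussian sketch of [3] with target rank $r$ and sizes $2r+1$ and $4r+3$ is built column by column. It occupies $O(r(n_s+n_t))$ numbers, and its reconstruction satisfies

$$\mathbb E\|\mathbf U-\widetilde{\mathbf U}\|_F\le\sqrt6\min_{\operatorname{rank}\mathbf B\le r}\|\mathbf U-\mathbf B\|_F, \tag{2.4}$$

see [2, Th. 3.4] and [1, Eq. (2.6)]. If $4r+3>\min\{n_s,n_t\}$, we store $\mathbf U$ itself.

## 3. Abstract rank bound with rough controls

**Theorem 3.1.** *Let Assumption 2.1 hold for a solution $u$ of (2.1) or (2.2). For each $\varepsilon\in(0,1/16]$ there is a subspace $E\subset V$ with*

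$$\sup_t\operatorname{dist}(u(t),E)\le\varepsilon,\qquad \dim E\le(1+T)\,\mathsf L(\varepsilon)^C .$$

*The constant $C$ depends only on $m,\beta,\rho,M$ and $M_G$.*

By (2.3), it follows that $\sigma_k(u)\le\exp(-c(\log k)^2/\log\log k)$ for all $k$ above a threshold that depends on these constants and on $T$.

The proof has two parts. On a short time window, the Duhamel operator is close to a small combination of a few fixed nonlinear maps, and the control enters only through scalar coefficients. A set that is nearly reproduced by such maps must then be nearly low dimensional. We begin with the second part.

We write $\operatorname{aco}$ for the absolutely convex hull. For holomorphic maps between Banach spaces we refer to [23].

**Lemma 3.2.** *Let $X$ be a complex Banach space, and let $\Phi_1,\dots,\Phi_P$ be holomorphic maps from its open unit ball to $X$, bounded by $1$. For each $n\ge1$ there is a subspace $E_n$, depending only on $n$ and these maps, with $\dim E_n\le(4P)^n$ and the following property.*

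*Suppose that $\delta\le1/22$, that $\mathcal R$ is a subset of the closed ball of radius $1/2$, and that*

$$\operatorname{dist}\Big(v,\ \delta\operatorname{aco}\bigcup_j\Phi_j(\mathcal R)\Big)\le\eta\qquad\forall\,v\in\mathcal R. \tag{3.1}$$

*Then $\operatorname{dist}(v,E_n)\le2\eta+(11\delta)^n$ for all $v\in\mathcal R$.*

**Proof.** Write $\Phi_j(v)=\sum_{q\ge0}\Phi_{j,q}[v,\dots,v]$ with symmetric $q$-linear maps $\Phi_{j,q}$. Cauchy's estimate and polarization give $\|\Phi_{j,q}\|\le e^q$. Let $F_1=\operatorname{span}\{\Phi_j(0):j\le P\}$ and, for $k\ge2$,

$$F_k=\operatorname{span}\big\{\Phi_{j,q}[w_1,\dots,w_q]:\ j\le P,\ q\ge1,\ w_i\in F_{k_i},\ k_1+\dots+k_q=k-1\big\}.$$

Let $c_k\le4^{k-1}$ be the number of plane rooted trees with $k$ vertices. Then $c_1=1$ and $c_k=\sum_q\sum_{k_1+\dots+k_q=k-1}c_{k_1}\cdots c_{k_q}$. Induction gives $\dim F_k\le c_kP^k$. Hence $E_n:=F_1+\dots+F_n$ has dimension at most $(4P)^n$.

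Consider the absolutely convex set

$$\mathcal C=\Big\{\sum_{k\ge1}w_k:\ w_k\in F_k,\ \|w_k\|\le c_ke^{k-1}\delta^k\Big\}.$$

Since $4e\delta\le11\delta\le1/2$, its elements have norm at most $2\delta$ and lie within $(11\delta)^n$ of $E_n$.

We claim that $\delta\Phi_j(\mathcal C)\subset\mathcal C$. Insert $\sum_k w_k$ into the Taylor series of $\delta\Phi_j$ and collect the terms with $k_1+\dots+k_q=k-1$. They belong to $F_k$, and their norms sum to at most

$$\delta\sum_qe^q\sum_{k_1+\dots+k_q=k-1}\ \prod_{i=1}^qc_{k_i}e^{k_i-1}\delta^{k_i}=c_ke^{k-1}\delta^k.$$

This justifies the rearrangement and proves the claim.

Let $d_*=\sup_{v\in\mathcal R}\operatorname{dist}(v,\mathcal C)$, which is finite. Each $\Phi_j$ is $2$-Lipschitz on the ball of radius $1/2$. By the claim, every point of $\delta\operatorname{aco}\bigcup_j\Phi_j(\mathcal R)$ therefore has distance at most $2\delta d_*$ from $\mathcal C$. Now (3.1) gives $d_*\le\eta+2\delta d_*$, so $d_*\le2\eta$. □

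In the rest of Sections 3 and 4, $\Lambda$ is a sufficiently large integer and

$$\tau:=\exp\big(-\sqrt{\Lambda\log\Lambda}\big).$$

Thus $\tau$ is eventually smaller than any fixed negative power of $\Lambda$. We will use Lemma 3.2 with

$$P\le\Lambda^{C},\qquad\delta\le\tau^c,\qquad\eta\le Ce^{-\Lambda}. \tag{3.2}$$

Choosing $n=\lceil(2/c)\sqrt{\Lambda/\log\Lambda}\rceil$ then gives

$$\dim E_n\le\tau^{-C'},\qquad\operatorname{dist}(v,E_n)\le C'e^{-\Lambda}\quad\forall\,v\in\mathcal R. \tag{3.3}$$

The next lemma supplies the maps $\Phi_j$.

**Lemma 3.3.** *Let $\gamma\in(0,1]$. Let $S(r)$ be bounded operators on $X$ with $\|S(r)\|\le M_1|r|^{\gamma-1}$, both for $r>0$ and in the sector $\{|\arg r|<\pi/4,\ |r|<2\}$, where $S$ is holomorphic. Let $N(v,z)\in X$ be holomorphic and bounded by $M_1$ for $\|v\|<1$ and $z$ in the complex $\rho$-neighborhood of $Z$.*

*There are $P\le C\Lambda^{m+2}$ maps $\Phi_j$ as in Lemma 3.2 with the following property. If $\mathcal R$ is a subset of the open unit ball, $r\mapsto S(r)g(r)$ is strongly measurable, and*

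$$g(r)\in2e^{-r/(2\tau)}\operatorname{aco}N(\mathcal R\times Z)\qquad(r>0), \tag{3.4}$$

*then $\int_0^\infty S(r)g(r)\,dr$ lies within $Ce^{-\Lambda}$ of $C\tau^\gamma\operatorname{aco}\bigcup_j\Phi_j(\mathcal R)$. The constant $C$ depends only on $m,\gamma,\rho,M$ and $M_1$.*

**Proof.** Cover $[-\Lambda/\gamma,0]\times Z$ by at most $C\Lambda$ cubes of half-side $\rho/8$ centered in this set. The function

$$(y,z)\mapsto e^{(1-\gamma)y}S(e^y)N(v,z)$$

is holomorphic and bounded by $M_1^2$ on the concentric polydiscs of radius $\rho/2$.

Its Taylor coefficient with multi-index $\mu$, multiplied by $M_1^{-2}(\rho/2)^{|\mu|}$, is a holomorphic function of $v$ bounded by $1$. Let the $\Phi_j$ be these functions, for all cubes and all $|\mu|\le C\Lambda$. On a cube, the scalar factor multiplying such a function in the Taylor series has modulus at most $M_1^24^{-|\mu|}$. Hence, for $e^{-\Lambda/\gamma}\le r\le1$, $z\in Z$ and $\|v\|<1$,

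$$\Big\|r^{1-\gamma}S(r)N(v,z)-\sum_ja_j(r,z)\Phi_j(v)\Big\|\le e^{-\Lambda},\qquad\sum_j|a_j(r,z)|\le C.$$

Let $\mathcal K$ be the closed $e^{-\Lambda}$-neighborhood of $C\operatorname{aco}\bigcup_j\Phi_j(\mathcal R)$. It is absolutely convex, and $S(r)g(r)\in2r^{\gamma-1}e^{-r/(2\tau)}\mathcal K$ in this range of $r$. The integral over this range therefore belongs to $2\Gamma(\gamma)(2\tau)^\gamma\mathcal K$.

The ranges $r<e^{-\Lambda/\gamma}$ and $r>1$ contribute at most $2M_1^2e^{-\Lambda}/\gamma$ and $4M_1^2\tau e^{-1/(2\tau)}$, respectively. Both are $O(e^{-\Lambda})$. □

The exponential weight in (3.4) allows us to treat (2.1) and (2.2) together.

**Lemma 3.4.** *For $h_1,\dots,h_i>0$ there are functions $p_j\ge0$ such that*

$$h_j\prod_{l=j}^i(I+h_lA)^{-1}=\int_0^\infty e^{-rA}p_j(r)\,dr,\qquad\sum_{j=1}^ip_j(r)\le1.$$

*If $h_1+\dots+h_i\le\tau$, then also $\sum_jp_j(r)\le2e^{-r/(2\tau)}$.*

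**Proof.** Let $X_l$ be independent exponential random variables with means $h_l$. Put $Y_j=X_j+\dots+X_i$, $Y_{i+1}=0$, and $p_j(r)=\mathbb P(Y_{j+1}\le r<Y_j)$. For $\lambda>0$,

$$\int_0^\infty e^{-\lambda r}p_j(r)\,dr=\frac{\mathbb Ee^{-\lambda Y_{j+1}}-\mathbb Ee^{-\lambda Y_j}}{\lambda}=h_j\prod_{l=j}^i(1+h_l\lambda)^{-1}.$$

The spectral theorem gives the identity. Moreover, $\sum_jp_j(r)=\mathbb P(Y_1>r)$. The last bound follows from Markov's inequality and $\mathbb Ee^{Y_1/(2\tau)}=\prod_l(1-h_l/(2\tau))^{-1}\le2$. □

**Proof of Theorem 3.1.** Put $\gamma=\beta/2$ and $S(r)=A^{1-\gamma}e^{-rA}$. The spectral theorem gives $\|S(r)\|\le(\operatorname{Re}r)^{\gamma-1}$. Since $A\ge I$, it also gives $\int_0^\infty\|S(r)\|\,dr\le C$. By Duhamel's formula, with Lemma 3.4 in the discrete case,

$$\sup_t\|A^\gamma u(t)\|\le C. \tag{3.5}$$

Divide the time axis into at most $1+2T/\tau$ windows. In the continuous case, these are intervals of length at most $\tau$. In the discrete case, group consecutive indices greedily, so that each group is a singleton or has total step length at most $\tau$. A singleton needs one basis vector.

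Fix any other window. Let $u_*$ be the sum of the first value of $u^+$ and the last value of $u^-$ in it. Define

$$v=\frac2\rho(u-u_*),\qquad N(v,z)=\frac2\rho\Big(A^{-\gamma}G\big(u_*+\tfrac\rho2v,z\big)-A^\gamma u_*\Big).$$

Then $\pm\partial_tv^\pm+Av^\pm=A^{1-\gamma}P^\pm N(v,z)$, or its discrete analogue, holds with zero initial and terminal values. Thus, at each time in the window,

$$v=\sum_\pm\int_0^\infty P^\pm S(r)g_\pm(r)\,dr. \tag{3.6}$$

Here $g_\pm$ satisfy (3.4), with $\mathcal R$ the set of values of $v$ in the window. Indeed, in the continuous case, $g_\pm(r)=N(v(t\mp r),z(t\mp r))$ while $t\mp r$ is in the window, and $g_\pm(r)=0$ afterward. In the discrete case, $g_\pm$ are given by Lemma 3.4.

Along the trajectory, $N$ is bounded by (3.5) and Assumption 2.1. Hence (3.6) yields $\|v\|\le C\tau^\gamma\le1/2$. In particular, $u_*$ is within $\rho/4$ of the trajectory, so $N$ is holomorphic and bounded for all complex $\|v\|<1$.

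Apply Lemma 3.3 to $P^+S$ and to $P^-S$, and take the union of the two families of maps. Then (3.1) holds with parameters as in (3.2). By (3.3), after adjoining $u_*$, the trajectory in this window lies within $Ce^{-\Lambda}$ of a complex subspace of dimension at most $\tau^{-C}$.

Taking real and imaginary parts and summing over the windows gives a real subspace of dimension at most $(1+T)\tau^{-C}$, with a larger $C$. It remains to choose $\Lambda=\lceil\log(C/\varepsilon)\rceil$ with $C$ sufficiently large. □

## 4. Application to adaptive sketching and reduced spaces

### 4.1. The rank used by the sketched semismooth Newton method

Algorithm 2 of [1] solves the optimality system $F(x)=0$, where $x$ contains the control and the multipliers. At each iterate, it sketches the discrete state $\mathbf U$ and evaluates the residual $\widetilde F(x)$ from the reconstruction. The sketch is accepted if

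$$\|\mathbf c(\widetilde{\mathbf U},z)\|\le\|\widetilde F(x)\|^{1+\vartheta}, \tag{4.1}$$

where $\mathbf c$ is the residual of the state equation and $\vartheta>0$. This test is the basis of the superlinear convergence result [1, Th. 4.12].

We start from rank one and draw fresh Gaussian matrices for every trial. After a rejection, the rank is increased by at most a factor of two. After an acceptance, it is kept.

**Assumption 4.1.** The states of all iterates solve (2.2) with $V^-=\{0\}$ and satisfy Assumption 2.1 with common constants. Moreover, there is $K\ge1$ such that the following hold.

(a) The coefficient matrix of any $v_1,\dots,v_{n_t}\in V$ has Frobenius norm at most $K\max_i\|v_i\|$.

(b) At every iterate, $\|\widetilde{\mathbf U}-\mathbf U\|_F\le1/K$ implies
$$\|\mathbf c(\widetilde{\mathbf U},z)\|+\|\widetilde F(x)-F(x)\|\le K\|\widetilde{\mathbf U}-\mathbf U\|_F.$$

Here $Z$ may be larger than the admissible set, so the iterates need not be feasible. Condition (b) is the stability estimate of [1, Lemma 4.2 and Remark 4.3]. The constant $K$ may depend on the mesh.

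**Theorem 4.2.** *Let Assumption 4.1 hold, let $\mathrm{tol},\eta\in(0,1)$, and let $n_{\rm it}\ge1$. Consider the first $n_{\rm it}$ iterations, stopping before the first iterate with $\|F(x)\|<\mathrm{tol}$. With probability at least $1-\eta$, every rank used satisfies*

$$r\le2(1+T)\,\mathsf L(\varepsilon)^C,\qquad\varepsilon=\frac{\eta\,(\mathrm{tol}/2)^{1+\vartheta}}{16K^2n_{\rm it}},$$

*where $C$ is the constant of Theorem 3.1.*

**Proof.** Put $r_*=(1+T)\mathsf L(\varepsilon)^C$. Consider a trial with $r\ge r_*$, and condition on the past. Theorem 3.1, Assumption 4.1(a) and (2.4) give $\mathbb E\|\widetilde{\mathbf U}-\mathbf U\|_F\le\sqrt6K\varepsilon$. By Markov's inequality, with probability at least $1-\eta/n_{\rm it}$,

$$K\|\widetilde{\mathbf U}-\mathbf U\|_F\le(\mathrm{tol}/2)^{1+\vartheta}.$$

In that event, Assumption 4.1(b) gives $\|\widetilde F(x)\|\ge\mathrm{tol}/2$ and then (4.1).

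Apply this to the first trial with $r\ge r_*$ in each iteration, and take a union bound. If all these trials are accepted, the rank is increased only from values below $r_*$. □

Suppose that $T$ and the constants of Assumption 2.1 are fixed, and that $K$, $n_{\rm it}$, $1/\mathrm{tol}$ and $1/\eta$ grow at most polynomially in $n_sn_t$. Then the state sketch occupies

$$(n_s+n_t)\,(n_sn_t)^{o(1)}$$

numbers, compared with $n_sn_t$ for full storage. The algorithm needs no knowledge of the subspaces constructed in Section 3.

### 4.2. One subspace for all controls

The subspace in Theorem 3.1 depends on the trajectory. For scalar equations with a pointwise nonlinearity, localization in space removes this dependence.

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded Lipschitz domain, and let $\mathbf a$ be as in Remark 2.2. In this subsection, $A=-\operatorname{div}(\mathbf a\nabla)$ with Neumann conditions. We consider

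$$\partial_tu+Au=f(x,u,z(t)). \tag{4.2}$$

**Theorem 4.3.** *Let $Z\subset[-M,M]^m$ be compact and let $t_0>0$. Let $f$ be measurable in $x$ and real for real arguments. Assume that $f(x,\cdot,\cdot)$ is holomorphic and uniformly bounded on the complex $\rho$-neighborhood of $[-M,M]\times Z$.*

*For each $\varepsilon\in(0,1/16]$ there is a subspace $E\subset L^\infty(\Omega)$ with $\dim E\le\mathsf L(\varepsilon)^C$ such that*

$$\operatorname{dist}_{L^\infty}(u(t),E)\le\varepsilon\qquad(t_0\le t\le T)$$

*for every $T$, every measurable $z:(0,T)\to Z$, and every mild solution of (4.2) with $|u|\le M$. The constant $C$ depends only on $\Omega,\mathbf a,m,M,\rho,t_0$ and the bound for $f$.*

We use the following known properties of the semigroup, see [24, Chs. 6 and 7] and [25]. It preserves constants and is contractive on $L^\infty$. As an operator function on $L^\infty$, it is holomorphic and bounded on $\{|\arg r|<\pi/4,\ |r|<2\}$. Finally, there is $\kappa\in(0,1)$ such that, for $0<r\le1$, its kernel $k_r$ and its Hölder seminorm satisfy

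$$0\le k_r(x,y)\le Cr^{-d/2}e^{-c|x-y|^2/r},\qquad[e^{-rA}g]_{C^\kappa}\le Cr^{-\kappa/2}\|g\|_\infty. \tag{4.3}$$

**Proof.** Duhamel's formula and (4.3) give

$$|u(s,x)-u(s',x')|\le C\big(|x-x'|^\kappa+|s-s'|^{\kappa/2}\big)\qquad(s,s'\ge t_0/2). \tag{4.4}$$

Fix $t\ge t_0$ and $x_0\in\Omega$. From a fixed $\tau$-net of $[-M,M]$ with $O(1/\tau)$ points, choose $\bar u$ with $|u(t,x_0)-\bar u|\le\tau$. Put $v=u-\bar u$, $s_1=t-\Lambda\tau$, and

$$\|g\|_*=\operatorname*{ess\,sup}_{x\in\Omega}e^{-|x-x_0|/\sqrt\tau}|g(x)|.$$

For $s\in[s_1,t]$ we have $s-\tau\ge t_0/2$ and

$$v(s)=e^{-\tau A}v(s-\tau)+\int_0^\tau e^{-rA}f\big(\cdot,\bar u+v(s-r),z(s-r)\big)\,dr. \tag{4.5}$$

*Step I: The first term is locally low dimensional.* Let $J=2\Lambda$ and $Q=e^{-(\tau/J)A}$. Partition $\Omega$ into cells by a cubic grid of width $\theta\sqrt{\tau/J}$, and let $\Pi$ denote averaging over cells. By (4.3), we can fix the constant $\theta$ so that $D:=(I-\Pi)Q$ has norm at most $1/2$ on $L^\infty$.

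The Gaussian bound shows that $D$, and $e^{-rA}$ for $r\le\tau$, are bounded in $\|\cdot\|_*$ by a constant $C_0\ge1$. Iterating $Q=\Pi Q+D$ gives

$$Q^J=\sum_{j=0}^{J-1}D^j\Pi Q^{J-j}+D^J.$$

Let $\chi$ be the indicator function of the cells meeting the ball of radius $R=\Lambda^2\sqrt\tau$ about $x_0$. Define

$$y(s)=\sum_{j=0}^{J-1}D^j\chi\,\Pi Q^{J-j}v(s-\tau).$$

The weight in $\|\cdot\|_*$ is at most $e^{-\Lambda^2}$ where $\chi=0$. Therefore

$$\|e^{-\tau A}v(s-\tau)-y(s)\|_*\le2M\big(2^{-J}+JC_0^Je^{-\Lambda^2}\big)\le e^{-\Lambda}. \tag{4.6}$$

The function $y(s)$ is a combination of $P'\le C\Lambda^{1+5d/2}$ fixed functions $D^j\mathbf 1_{\rm cell}$, each of norm at most $1$. Its coefficients are bounded by $CR^\kappa$, by (4.3) and (4.4).

*Step II: A localized equation.* Define $\tilde v$ on $[s_1,t]$ by

$$\tilde v(s)=y(s)+\int_0^{\min\{\tau,\,s-s_1\}}e^{-rA}f\big(\cdot,\bar u+\tilde v(s-r),z(s-r)\big)\,dr.$$

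Both $P'R^\kappa$ and $\tau$ tend to zero as $\Lambda\to\infty$. The right-hand side is thus a contraction on the ball of radius $\rho/2$ in $C([s_1,t];L^\infty)$, and $\tilde v$ exists in that ball.

Let $d_j$ be the supremum of $\|v(s)-\tilde v(s)\|_*$ over $[s_1+j\tau,t]$. Since $f$ is pointwise Lipschitz in $u$, (4.5) and (4.6) give $d_{j+1}\le e^{-\Lambda}+C\tau d_j$. Also $d_0\le C$. Hence

$$\|v(t)-\tilde v(t)\|_*\le Ce^{-\Lambda}. \tag{4.7}$$

*Step III: Counting dimensions.* Apply Lemma 3.3 with $\gamma=1$, $S(r)=e^{-rA}$ and $N(w,z)=\rho^{-1}f(\cdot,\bar u+\rho w,z)$. Add the $P'$ functions of Step I to the resulting family, as constant maps. Then $\mathcal R=\rho^{-1}\tilde v([s_1,t])$ satisfies (3.1) and (3.2), with

$$\delta=C(\tau+P'R^\kappa)\le\tau^{\kappa/4}.$$

The family of maps depends on $x_0$ and $\bar u$, but not otherwise on $u$, $z$ or $t$. By (3.3) and (4.7), after adjoining the constants, there is a space $E(x_0,\bar u)$ of dimension at most $\tau^{-C}$ that approximates $u(t)$ within $Ce^{-\Lambda}$ on $\Omega\cap B(x_0,\sqrt\tau)$.

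Partition $\Omega$ into $O(\tau^{-d/2})$ pieces, each contained in such a ball. Let $E$ be the sum of the spaces $\mathbf 1_{\rm piece}E(x_0,\bar u)$ over all pieces and all net points. Its dimension is again at most a power of $1/\tau$. Take real and imaginary parts and choose $\Lambda$ as in Theorem 3.1. □

## 5. Example problem: A cubic heat equation with one control

For $\alpha\in[0,1]$, let $u_\alpha$ solve

$$\partial_tu-\partial_x^2u+u^3=\alpha z(t)b(x)\quad\text{in }(0,4\pi)\times(0,\pi), \tag{5.1}$$

with Neumann conditions and $u(0)=0$. Both Theorem 3.1 and Theorem 4.3 apply to this equation. In this section, singular values are taken with respect to $L^2(0,\pi)$ and the time interval $(2\pi,4\pi)$. Those for the whole time interval, or for $H^1$, are at least as large.

**Theorem 5.1.** *For every integer $p\ge0$ there are functions $z$ and $b$ of class $C^p$, bounded by $1$, and constants $c,C>0$ such that, for all large $k$,*

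$$c\,\frac{(\log k)^2}{\log\log k}\le\int_0^1\log\frac1{\sigma_k(u_\alpha)}\,d\alpha\le C\,\frac{(\log k)^2}{\log\log k}. \tag{5.2}$$

We construct $z$ and $b$ as cosine series, arranged in blocks indexed by odd integers $n=2\nu+1$. For $1\le l\le n$, let $I_l=\{1,\dots,\nu\}$ if $l$ is even and $I_l=\{1\}$ if $l$ is odd. The product $\mathcal I_n=I_1\times\dots\times I_n$ has $k_n=\nu^\nu$ elements.

Block $n$ consists of positive integers $\omega_{l,i}$ (time frequencies) and $\xi_{l,i}$ (space frequencies), with $i\in I_l$. We call $l$ the level. For $\mathbf i,\mathbf j\in\mathcal I_n$, put

$$\omega(\mathbf i)=\sum_{l=1}^n\omega_{l,i_l},\qquad\xi(\mathbf j)=\sum_{l=1}^n\xi_{l,j_l}.$$

A *labelled tree* is a plane rooted tree with $n$ leaves and $\nu$ inner vertices, each with three children, together with two bijections $\varphi,\psi$ from its leaves to $\{1,\dots,n\}$. For large $n$ there are at most $n^{3n}$ labelled trees.

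Given $\mathbf i$ and $\mathbf j$, a leaf with labels $\varphi=l$ and $\psi=l'$ carries the frequencies $\omega_{l,i_l}$ and $\xi_{l',j_{l'}}$. For a vertex $e$, let $\omega_e$ and $\xi_e$ be the sums of these frequencies over the leaves of the subtree rooted at $e$. Define the $k_n\times k_n$ matrix

$$(\mathbf K_n)_{\mathbf{ij}}=\sum_{\text{labelled trees}}\ \prod_{\text{vertices }e}\frac1{\mathrm i\,\omega_e+\xi_e^2}. \tag{5.3}$$

The following two lemmas are proved in Appendices A and B.

**Lemma 5.2.**

*(a) If $\Psi$ is holomorphic and bounded by $1$ on $\{|\alpha|<2\}$ and $\Psi(0)\ne0$, then*

$$\int_0^1\log\frac1{|\Psi(\alpha)|}\,d\alpha\le C\log\frac1{|\Psi(0)|}.$$

*(b) Let $\Psi$ be holomorphic and bounded by $1$ on a polydisc of radius $s_0$ with real center $y_0$. Suppose that $|\Psi(y_0)|\ge e^{-D}$ with $D\ge1$. Then $|\Psi|\ge e^{-D}/4$ on some real cube of side $cs_0/D^2$ in the polydisc.*

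*The constants $c$ and $C$ are absolute.*

**Lemma 5.3.** *One can choose blocks for all sufficiently large odd $n$ such that the following hold.*

*(a) The frequencies of block $n$ lie in $[n^{10n},n^{21n}]$. All time frequencies are distinct, and so are all space frequencies.*

*(b) Let $\mathbf i\in\mathcal I_n$. If $\omega(\mathbf i)$ is a sum of at most $n$ signed time frequencies, from any blocks and with repetition allowed, then the summands are exactly $+\omega_{1,i_1},\dots,+\omega_{n,i_n}$. The same holds for $\xi(\mathbf j)$.*

*(c) $|\det\mathbf K_n|\ge\exp(-Ck_nn^2\log n)$.*

**Proof of Theorem 5.1.** The left inequality in (5.2) follows from Theorem 3.1. For the right inequality, set $\gamma_n=n^{-21(p+1)n}$ and

$$z(t)=\sum_n\gamma_n\sum_{\omega\text{ in block }n}2\cos\omega t,\qquad b(x)=\sum_n\gamma_n\sum_{\xi\text{ in block }n}2\cos\xi x.$$

Block $n$ contains at most $n^2$ frequencies of each kind. Both series therefore converge absolutely in $C^p$, and $\|z\|_\infty,\|b\|_\infty\le10^{-2}$.

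*Step I: Expansion in the amplitude.* Extend (5.1) evenly and periodically in $x$, and write it as $u=\mathcal D(\alpha zb-u^3)$ with the Duhamel operator $\mathcal D$. For complex $|\alpha|<2$, the right-hand side is a contraction on the ball of radius $1/10$ in the supremum norm. Hence $u_\alpha=\sum_q\alpha^qu^{(q)}$ is holomorphic in $\alpha$ and bounded by $1/10$, with

$$u^{(1)}=\mathcal D(zb),\qquad u^{(q)}=-\sum_{q_1+q_2+q_3=q}\mathcal D\big(u^{(q_1)}u^{(q_2)}u^{(q_3)}\big)\quad(q\ge2).$$

Thus $u^{(q)}$ is a sum over plane ternary trees with $q$ leaves.

Fix $n$, write $k=k_n$, and define the $k\times k$ matrix

$$\mathbf W(\alpha)_{\mathbf{ij}}=\frac1{2\pi^2}\int_{2\pi}^{4\pi}\!\int_0^\pi u_\alpha(t,x)\,e^{-\mathrm i\omega(\mathbf i)t}\cos(\xi(\mathbf j)x)\,dx\,dt.$$

By Lemma 5.3, the $\omega(\mathbf i)$ are distinct positive integers, and so are the $\xi(\mathbf j)$. Hence $2\pi\mathbf W(\alpha)$ is a compression of the trajectory operator to orthonormal systems. Consequently,

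$$\sigma_j(\mathbf W(\alpha))\le\sigma_j(u_\alpha)\le1. \tag{5.4}$$

*Step II: The leading coefficient.* Expand $b$ in its Fourier series at every leaf. By Lemma 5.3(b), the frequency $\xi(\mathbf j)$ does not occur in $u^{(q)}$ for $q<n$. In $u^{(n)}$, it occurs precisely when the leaves carry $\xi_{1,j_1},\dots,\xi_{n,j_n}$ in some order.

For each such term, a vertex $e$ acts in time by

$$g\mapsto\int_0^te^{-\xi_e^2(t-s)}g(s)\,ds,\qquad\xi_e^2\ge\lambda:=n^{20n}.$$

Here $g=z$ at a leaf, and $g$ is the product of the three children at an inner vertex.

Replace every lower limit $0$ by $-\infty$. All resulting functions, before and after this change, are bounded by $1$. The change at each vertex is at most $e^{-\lambda t/2}$. This follows by induction from

$$\frac{e^{-\lambda t}}\lambda+3\int_0^te^{-\lambda(t-s)}e^{-\lambda s/2}\,ds\le\frac7\lambda e^{-\lambda t/2}.$$

The modified vertex multiplies $e^{\mathrm i\omega t}$ by $(\mathrm i\omega+\xi_e^2)^{-1}$. Expanding $z$ and using Lemma 5.3(b) again, we obtain

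$$\mathbf W(\alpha)=(-1)^\nu\gamma_n^{2n}\alpha^n(\mathbf K_n+\mathbf E_n)+O(\alpha^{n+1}).$$

The entries of $\mathbf K_n$ are bounded by $n^{3n}$, and those of $\mathbf E_n$ by $n^{3n}e^{-\lambda}$. Therefore

$$|\det(\mathbf K_n+\mathbf E_n)-\det\mathbf K_n|\le k\cdot k!\,(2n^{3n})^ke^{-\lambda}.$$

Since $k\le n^n$, this is negligible compared with the bound in Lemma 5.3(c).

*Step III: From the determinant to singular values.* Write $\det\mathbf W(\alpha)=\alpha^{nk}\Psi(\alpha)$. By (5.4) and the maximum principle, $|\Psi|\le1$ for $|\alpha|<2$. Step II gives $|\Psi(0)|\ge\exp(-Ckn^2\log n)$, where $C$ now depends on $p$. Lemma 5.2(a) yields

$$\int_0^1\log\frac1{|\det\mathbf W(\alpha)|}\,d\alpha\le Ckn^2\log n.$$

For $j\le k/2$, (5.4) implies $|\det\mathbf W(\alpha)|\le\sigma_j(u_\alpha)^{k/2}$. Hence

$$\int_0^1\log\frac1{\sigma_j(u_\alpha)}\,d\alpha\le2Cn^2\log n.$$

Given a large $j$, choose the least $\nu$ with $\nu^\nu\ge2j$. Then $n\le C\log j/\log\log j$, which proves (5.2). □

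**Corollary 5.4.** *Let $z$ and $b$ be as in Theorem 5.1.*

*(i) There is $c>0$ with the following property. For every sufficiently small $\varepsilon$, there is $\alpha\in[0,1]$ such that any subspace approximating $u_\alpha(t)$ within $\varepsilon$ in $L^2(0,\pi)$, for all $t\in[2\pi,4\pi]$, has dimension at least $\mathsf L(\varepsilon)^c$.*

*(ii) For almost every $\alpha\in[0,1]$, there is $C_\alpha$ such that $\sigma_k(u_\alpha)\ge\exp(-C_\alpha(\log k)^2/\log\log k)$ for infinitely many $k$.*

**Proof.** Take $k=\lceil\mathsf L(\varepsilon)^c\rceil$. Then $(\log k)^2/\log\log k\le3c^2\log(1/\varepsilon)$ for small $\varepsilon$. If $c$ is small, (5.2) provides $\alpha$ with $\sigma_k(u_\alpha)\ge\sqrt\varepsilon$, and (i) follows from (2.3). Statement (ii) follows from (5.2) and Fatou's lemma. □

By (i), Theorems 3.1 and 4.3 are optimal up to the constant $C$. By (ii), no decay rate $e^{-k^\theta}$ with $\theta>0$ holds for this class, although the rate $e^{-c\sqrt k}$ holds once the cubic term is removed.

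**Remark 5.5.** These trajectories are optimal states. Since $b\ne0$, the control $\alpha z$ is the unique minimizer of $\|u-u_\alpha\|_{L^2}^2$ over controls with values in $[-1,1]$. Any method that represents the solution of this tracking problem by a low-rank matrix is therefore subject to Corollary 5.4.

## Appendix A. Proof of Lemma 5.2

**Proof.** (a) Let $g$ be the Green function of the disc of radius $2$. Blaschke factorization gives

$$-\log|\Psi|=h+\sum_jg(\cdot,\zeta_j),$$

where $h\ge0$ is harmonic and the $\zeta_j$ are the zeros of $\Psi$. It suffices to bound the integral of each summand over $[0,1]$ by a constant times its value at $0$.

For $h$, and for $g(\cdot,\zeta)$ with $|\zeta|\ge3/2$, this is Harnack's inequality. If $|\zeta|<3/2$, then $g(0,\zeta)\ge\log(4/3)$, while $g(\alpha,\zeta)\le\log(4/|\alpha-\zeta|)$ has a uniformly bounded integral.

(b) Let $q=\lceil2D+2\rceil$, and let $\Psi_q$ be the Taylor polynomial of total degree $q$ at $y_0$. Let $\mathcal Q$ be the real cube of half-side $s_0/2$ centered at $y_0$. Cauchy's estimate along complex lines gives $|\Psi-\Psi_q|\le2^{-q}\le e^{-D}/4$ on $\mathcal Q$.

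Let $|\Psi_q|$ attain its maximum $m_*\ge e^{-D}$ over $\mathcal Q$ at $y_1$. For $y\in\mathcal Q$, Markov's polynomial inequality bounds the derivative of $t\mapsto\Psi_q(y_1+t(y-y_1))$ on $[0,1]$ by $2q^2m_*$. Hence $|\Psi_q|\ge m_*/2$ on the cube $y_1+(\mathcal Q-y_1)/(4q^2)$. On that cube, $|\Psi|\ge e^{-D}/4$. □

## Appendix B. Proof of Lemma 5.3

**Proof.** We choose the blocks in increasing order of $n$. Write $k=k_n$ and $B=n^{10n}$, and parametrize block $n$ by

$$\omega_{l,i}=B^2s^{-2l}w_{l,i},\qquad\xi_{l,i}=Bs^{-l}x_{l,i}.$$

The reference values are $w^0_{l,i}=(x^0_{l,i})^2=1+i/\nu$, with $x^0_{l,i}>0$. We let $(s,w,x)$ range over the complex polydisc of radius $s_0$ about $(0,w^0,x^0)$, where $s_0$ is a small absolute constant.

*Step I: The dominant trees.* For a vertex $e$ of a labelled tree, let $\mu_e$ be the largest time or space level in its subtree. Then

$$\mathrm i\omega_e+\xi_e^2=B^2s^{-2\mu_e}\Delta_e,$$

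where $\Delta_e$ is a polynomial in $(s,w,x)$. At $s=0$ it equals $\mathrm iw$, $x^2$ or $\mathrm iw+x^2$, for parameters $w,x$ of level $\mu_e$. Each level occurs at most once in each frequency sum, so the remaining terms are $O(|s|)$ uniformly in $n$. For small $s_0$, we thus have $|\Delta_e|\ge1/2$ throughout the polydisc.

We now minimize $\sum_e\mu_e$. The leaves contribute at least $1+\dots+n$, with equality exactly when $\varphi=\psi$.

The inner vertices with $\mu_e\le l$, together with their leaves, form a forest with at most $l$ leaves. A ternary forest with $j$ inner vertices and $c$ components has $2j+c$ leaves. Hence the $j$th smallest value of $\mu_e$ among inner vertices is at least $2j+1$.

If equality holds for all $j$, each of these forests is a single tree. The first inner vertex then joins the leaves of levels $1,2,3$, and the $j$th joins the preceding inner vertex to the leaves of levels $2j$ and $2j+1$. The minimum is therefore

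$$\mu_*=\sum_{l=1}^nl+\sum_{j=1}^\nu(2j+1)\le n^2.$$

It is attained by $6^\nu$ labelled trees, which differ only in the order of the children.

*Step II: A Cauchy determinant.* The matrix

$$\mathbf H(s,w,x)=B^{2(n+\nu)}s^{-2\mu_*}\mathbf K_n$$

extends holomorphically to the polydisc, and its entries are bounded by $n^{4n}$. In particular, $|\det\mathbf H|\le e^{Ckn^2}$.

At $s=0$ only the minimizing trees contribute, and they all give the same product. Their inner vertices have odd levels, where there is no choice of index. Consequently,

$$\mathbf H(0,w^0,x^0)=h_0\,\mathbf C^{\otimes\nu},\qquad\mathbf C_{ij}=\frac1{\mathrm i(1+i/\nu)+(1+j/\nu)}\quad(1\le i,j\le\nu),$$

with a scalar $h_0$ satisfying $|h_0|\ge3^{-n}$. Cauchy's determinant formula gives

$$|\det\mathbf C|\ge3^{-\nu^2}\prod_{i=1}^\nu\frac{(i-1)!\,(\nu-i)!}{\nu^{\nu-1}}\ge(6e)^{-\nu^2}.$$

Since $\det(\mathbf C^{\otimes\nu})=(\det\mathbf C)^k$, we obtain $|\det\mathbf H(0,w^0,x^0)|\ge e^{-Ckn^2}$.

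*Step III: Real parameters.* Divide $\det\mathbf H$ by its upper bound and apply Lemma 5.2(a) in the variable $2s/s_0$. This gives a real $s\in[s_0/4,s_0/2]$ with $|\det\mathbf H(s,w^0,x^0)|\ge e^{-Ckn^2}$.

Fix this $s$ and apply Lemma 5.2(b) in $(w,x)$, with $D=Ckn^2\le n^n$. We obtain a real cube of side at least $cn^{-2n}$ on which $|\det\mathbf H|\ge e^{-Ckn^2}$. On this cube,

$$|\det\mathbf K_n|\ge\big(B^{-2(n+\nu)}s^{2\mu_*}\big)^ke^{-Ckn^2}\ge e^{-C'kn^2\log n}.$$

This is (c). The frequency bounds in (a) also hold on the cube for large $n$.

*Step IV: Integer frequencies.* As $(w,x)$ ranges over the cube, the frequencies range independently over intervals, each containing at least $n^{7n}$ integers. Choose integers from these intervals uniformly and independently.

Call an integer linear relation *forbidden* if it is among frequencies of one kind from the blocks up to $n$, involves block $n$, and has coefficients whose moduli sum to at most $2n$. There are at most $n^3$ frequencies of each kind in these blocks. The number of forbidden relations is thus at most $2(2n^3+1)^{2n}<n^{7n}$. Each holds with probability at most $n^{-7n}$, so some choice avoids them all. We fix such a choice. This also gives the distinctness in (a).

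It remains to prove (b). Subtracting $\sum_l\omega_{l,i_l}$ from a representation of $\omega(\mathbf i)$ with at most $n$ summands gives a relation whose coefficients have moduli summing to at most $2n$. If it involved a block $n'\ge n$, it would be forbidden for the largest such $n'$. Hence each $\omega_{l,i_l}$ occurs in the representation with net coefficient $+1$, and these $n$ terms exhaust the summands. The argument for $\xi(\mathbf j)$ is identical. □
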